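# When Can the Data Correct an Inexact Operator? Converse Results for Double Regularized Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double regularized total least squares method of Bleyer and Ramlau corrects an inexact operator while reconstructing the solution. We ask what this correction gains. We consider compact operators or finite dimensional perturbations, a Hilbert scale linked to the exact operator, and a solution of smoothness $p$. The operator misfit is weighted by $\delta^2/\epsilon^2$, where $\delta$ and $\epsilon$ are the noise levels of data and operator. For $0\le\lambda\le1$ and $p+\lambda\ge1$, the error is $\mathcal O(\delta^{p/(p+1)}+\epsilon^{p/(p+\lambda)})$ if and only if the admissible perturbations, applied to the solution, satisfy a Muckenhoupt-type inequality. Suppose further that these images determine the perturbations stably. Then, for $p\ge1$, the homogeneous inequality gives the exact-operator rate $\mathcal O(\delta^{p/(p+1)})$ with a small $\epsilon$ held fixed. This inequality is also necessary if $p>1$, and it is not sufficient in general if $p<1$.

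## 1 Introduction

Let $A_0:\mathcal V\to\mathcal H$ be a bounded linear operator between real Hilbert spaces, and let $f^\dagger$ solve the ill-posed equation

$$A_0f=g_0. \tag{1}$$

The right-hand side is known up to an error $\delta$. The operator is known through a characterizing function, such as a measured integral kernel, up to an error $\epsilon$.

One may regularize with the inexact operator as it stands [18], or correct it during the reconstruction. The second option leads to regularized total least squares [6] and to the *double regularized total least squares* (dbl-RTLS) method of Bleyer and Ramlau [2], which corrects the characterizing function. The classical error bounds do not distinguish between the two options. For a solution of smoothness $p$ they read

$$\|f-f^\dagger\|=\mathcal O\big((\delta+\epsilon)^{p/(p+1)}\big), \tag{2}$$

see [12] for Hilbert scales and [2, Theorem 4.9] for $p=1$. Later rates for imperfect forward models [3] and for statistical models [7, 17] are likewise governed by the larger noise level. In [17] this is so even for operators with finitely many unknown parameters.

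Better behavior is known in particular situations. For deconvolution, the exponent of $\epsilon$ improves to $\min\{p,1\}$ [5]. If the range of $A_0$ is not dense, consistency conditions can determine parameters of the operator [16]. Scalar parameters can be estimated in several semiparametric models [4, 13], and partial splines separate jumps from a smooth background [19]. Kluth et al. [11] admit a reference kernel of fixed accuracy and obtain convergence to a penalty-minimizing pair, which need not be the true one.

We ask *for which structures the correction improves (2), and when it removes $\epsilon$ altogether*. We are not aware of an earlier necessary and sufficient condition for either effect. In the Hilbert scale setting of Assumption A below, and with a noise-dependent scaling parameter, we give such conditions for each individual pair of operator and solution.

- Theorem 4.6 characterizes the rate $\delta^{p/(p+1)}+\epsilon^{p/(p+\lambda)}$ for $0\le\lambda\le1$ and $p+\lambda\ge1$.
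- Theorems 4.8 and 4.9 characterize the rate $\delta^{p/(p+1)}$ at small fixed $\epsilon$, for $p>1$ and under the nondegeneracy condition (18). They also reveal a gap: if the operator error contributes $o(\epsilon)$, then it does not affect the rate at all.
- Theorem 4.11 attains the rate of Theorem 4.8 with $\mathcal O(\log(1/\delta))$ quadratic minimizations.

The conditions can hold when all operators near $A_0$ in the admissible family have dense range, so that each of them fits the data arbitrarily well. They are modeled on the Muckenhoupt-type noise conditions for heuristic parameter choice [9, 10], but are imposed on the effect of the operator error. The data noise is arbitrary.

Section 2 states the problem and Section 3 the method. Section 4 contains the rates, their converses and counterexamples. Section 5 treats detector calibration, where the operator error disappears exactly when the degree of ill-posedness exceeds $1/2$.

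## 2 Problem formulation and examples

As in [2], let $\mathcal U$ be a third real Hilbert space and let $B:\mathcal U\times\mathcal V\to\mathcal H$ be bilinear with

$$\|B(k,f)\|\le C\|k\|\,\|f\|. \tag{3}$$

We write $A_k=B(k,\cdot)$ and $A_0=A_{k_0}$. Prior knowledge about $k_0$ is described by a known closed affine subspace $X=k_0+\mathcal U_0$. The measurements satisfy

$$\|g_\delta-g_0\|\le\delta,\qquad \|k_\epsilon-k_0\|\le\epsilon,\qquad k_\epsilon\in X. \tag{4}$$

The last requirement can always be met by projecting onto $X$.

The choice $X=\mathcal U$ is allowed. Sparse kernels lead to finite dimensional $X$. Indeed, if all nonzero coefficients of $k_0$ in an orthonormal basis exceed $2\epsilon$ in modulus, thresholding $k_\epsilon$ at $\epsilon$ reveals their positions. A linear normalization can be added to exclude the ambiguity $B(tk,f/t)=B(k,f)$.

For $u\in\mathcal U_0$ we set $y_u:=B(u,f^\dagger)$. Then

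$$F(u,h):=B(k_0+u,f^\dagger+h)-g_0=A_0h+y_u+B(u,h). \tag{5}$$

**Example 1.** General integral operators on $L_2(0,1)$ correspond to $B(k,f)=\int_0^1k(\cdot,t)f(t)\,dt$ with $\mathcal U=L_2((0,1)^2)$. Periodic deconvolution corresponds to $B(k,f)=k*f$ on $L_2(\mathbb T)$, where $\mathbb T=\mathbb R/\mathbb Z$.

**Example 2.** A blurred signal $Gf$ is recorded by a detector made of several segments, each with an inaccurately known gain. Then $B(k,f)=k\cdot Gf$ with a step function $k$.

## 3 The dbl-RTLS method with noise-dependent scaling

The functional of [2] is

$$\tfrac12\|B(k,f)-g_\delta\|^2+\tfrac\gamma2\|k-k_\epsilon\|^2+\tfrac\alpha2\|Lf\|^2+\beta\mathcal R(k). \tag{6}$$

There $\gamma$ is fixed, $L$ is bounded, and the extension to unbounded $L$ is left open. We admit unbounded $L$, let $\mathcal R$ be $0$ on $X$ and $+\infty$ elsewhere, and choose $\alpha=\delta^2$ and $\gamma=\delta^2/\epsilon^2$. Equivalently, we minimize

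$$J(k,f):=\delta^{-2}\|B(k,f)-g_\delta\|^2+\epsilon^{-2}\|k-k_\epsilon\|^2+\|Lf\|^2 \tag{7}$$

over $X\times\mathscr D(L)$. Weighting each term by its error bound goes back to Miller [14].

For $\delta,\epsilon>0$, let $E(\delta,\epsilon)$ be the supremum of $\|f-f^\dagger\|$ over all data (4) and all minimizers $(k,f)$ of (7). We compare it with the local modulus of continuity

$$\Omega_\rho(\delta,\epsilon):=\sup\{\|h\| : u\in\mathcal U_0,\ \|u\|\le\epsilon,\ \|Lh\|\le\rho,\ \|F(u,h)\|\le\delta\}. \tag{8}$$

For every $(u,h)$ in (8), the pair $(k_0+u,f^\dagger+h)$ is compatible with the measurements $(k_0,g_0)$. Hence *any* reconstruction method has worst-case error at least $\Omega_\rho/2$ on these pairs.

## 4 Convergence rates and converse results

Unless stated otherwise, the following hypotheses are in force.

**Assumption A.**

(A1) $L$ is self-adjoint, $L\ge I$, and $f^\dagger\in\mathscr D(L)$.

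(A2) For some $p>0$ and $m\ge1$, we have $m^{-1}\|L^{-1/p}h\|\le\|A_0h\|\le m\|L^{-1/p}h\|$ for all $h\in\mathcal V$.

(A3) $A_0$ is compact, or $\dim\mathcal U_0<\infty$.

The link condition (A2) concerns the exact operator only. Condition (A3) follows from the strong continuity of $B$ assumed in [2]. We put $\mu:=p/(p+1)$, so that $\delta^\mu$ is the optimal rate for an exactly known operator [15].

Constants $c$ never depend on $\delta,\epsilon,\sigma,u,h$ or the measurements. Bounds written with $\mathcal O$ hold for all sufficiently small $\delta$ and $\epsilon$, with no relation between the two.

**Proposition 4.1.** *The functional $J$ has a minimizer. With $\kappa:=2(2+\|Lf^\dagger\|^2)^{1/2}$, every minimizer $(k_0+u,f^\dagger+h)$ satisfies*

$$\|F(u,h)\|\le\kappa\delta,\qquad\|u\|\le\kappa\epsilon,\qquad\|Lh\|\le\kappa.$$

*In particular, $E(\delta,\epsilon)\le\Omega_\kappa(\kappa\delta,\kappa\epsilon)$.*

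*Proof.* A minimizing sequence has a subsequence converging weakly in $\mathcal U\times\mathscr D(L)$. If $A_0$ is compact, so is $L^{-1}$ by (A2). Thus (A3) makes one component converge in the norm of $\mathcal U$ or $\mathcal V$. The values of $B$ then converge weakly, and weak lower semicontinuity gives a minimizer. The bounds follow from $J(k_0,f^\dagger)\le\kappa^2/4$ and the triangle inequality. □

A further penalty $\mathcal R\ge0$ with $\mathcal R(k_0)<\infty$ and $\beta=\eta\delta^2$ only changes $\kappa$. The upper bounds for minimizers below therefore extend to it.

Let $P_\sigma$ be the spectral projection of $L$ for $(0,\sigma^{-p}]$. Then

$$\|LP_\sigma\|\le\sigma^{-p},\qquad\|(I-P_\sigma)L^{-1}\|\le\sigma^p,\qquad\|A_0(I-P_\sigma)\|\le m\sigma. \tag{9}$$

The solution and residual operators of ordinary Tikhonov regularization are

$$T_\sigma:=(A_0^*A_0+\sigma^2)^{-1}A_0^*,\qquad S_\sigma:=I-A_0T_\sigma,\qquad\text{so that}\quad T_\sigma=\sigma^{-2}A_0^*S_\sigma. \tag{10}$$

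We also use the $K$-functional

$$K(\sigma,y)^2:=\min_h\big(\|y-A_0h\|^2+\sigma^2\|h\|^2\big)=\|S_\sigma y\|^2+\sigma^2\|T_\sigma y\|^2. \tag{11}$$

Note that $K(1,y)\asymp\|y\|$, and that $K(\sigma,y)\ge\sigma K(1,y)$ for $\sigma\le1$.

**Definition 4.2.** *Let $0\le\lambda\le1$. Condition $(\mathrm M_\lambda)$ holds if, for some $M>0$,*

$$\|T_\sigma y_u\|\le M\big(\sigma^{-1}\|S_\sigma y_u\|+\sigma^{-\lambda}\|u\|\big)\qquad\text{for all }u\in\mathcal U_0,\ 0<\sigma\le1.$$

*Condition $(\mathrm M)$ is the same inequality without the term $\sigma^{-\lambda}\|u\|$.*

These conditions involve neither $L$ nor $p$. Condition (M) is a version of condition $MC_1$ in [10] with Tikhonov filters in place of spectral cut-offs. It says that whenever $y_u$ contaminates a regularized solution, it also leaves a proportionate residual. The next lemma restates it through a growth index of $K$, of the kind used in the interpolation of subspaces [8].

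**Lemma 4.3.** *Condition $(\mathrm M)$ holds if and only if, for some $M'>0$ and $0\le\theta<1$,*

$$K(\sigma,y_u)\le M'(\sigma/\tau)^\theta K(\tau,y_u)\qquad\text{for all }u\in\mathcal U_0,\ 0<\tau\le\sigma\le1. \tag{12}$$

*In that case no nonzero $y_u$ lies in $\mathscr R(A_0)$.*

*Proof.* The spectral theorem gives $\partial_\sigma K^2=2\sigma\|T_\sigma y\|^2$. By (11), condition (M) implies $\sigma\partial_\sigma K\le\theta K$ with $\theta=M^2/(1+M^2)$. Integration yields (12).

Conversely, inserting $h=T_\sigma y_u$ into the minimum defining $K(t\sigma,y_u)$ and using (12) gives

$$K(\sigma,y_u)\le M't^{-\theta}\big(\|S_\sigma y_u\|+tK(\sigma,y_u)\big),\qquad 0<t\le1.$$

For small fixed $t$ we obtain $K(\sigma,y_u)\le c\|S_\sigma y_u\|$, hence (M).

Finally, if $y_u=A_0h$, then $K(1,y_u)\le M'\tau^{1-\theta}\|h\|\to0$ as $\tau\to0$. □

### 4.1 The exponent of the operator error

We begin with the linear part of (5). Put $Q_\sigma:=\sigma(A_0^*A_0+\sigma^2)^{-1/2}$, so that $\|Q_\sigma\|\le1$ and $\|A_0Q_\sigma\|=\|Q_\sigma A_0^*\|\le\sigma$.

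**Lemma 4.4.** *Let $(\mathrm M_\lambda)$ hold, let $0<\sigma\le1$, and let $\|A_0h+y_u\|\le d$. Then, even without Assumption A,*

$$\|h\|\le(M+1)\big(d/\sigma+\|Q_\sigma h\|\big)+M\sigma^{-\lambda}\|u\|. \tag{13}$$

*Under Assumption A and for $h\in\mathscr D(L)$,*

$$\|h\|\le c_0\big(d/\sigma+\sigma^p\|Lh\|+\sigma^{-\lambda}\|u\|\big). \tag{14}$$

*Under $(\mathrm M)$, both estimates hold without the term containing $\|u\|$.*

*Proof.* With $z=A_0h+y_u$ we have

$$h=Q_\sigma^2h+T_\sigma z-T_\sigma y_u,\qquad S_\sigma y_u=S_\sigma z-A_0Q_\sigma^2h.$$

The second identity gives $\|S_\sigma y_u\|\le d+\sigma\|Q_\sigma h\|$. Since $\|T_\sigma\|\le1/\sigma$, the first identity and $(\mathrm M_\lambda)$ give (13).

For $\tau>0$ and $v\in\mathcal V$, (A2) implies $|\langle P_\tau h,v\rangle|\le m\tau^{-1}\|h\|\,\|A_0v\|$. Hence $P_\tau h=A_0^*w$ with $\|w\|\le m\tau^{-1}\|h\|$, and (9) yields

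$$\|Q_\sigma h\|\le\tau^p\|Lh\|+m\sigma\tau^{-1}\|h\|.$$

Taking $\tau=2m(M+1)\sigma$ and inserting this into (13) proves (14). □

If one of the conditions in Definition 4.2 fails, there are $u_n\in\mathcal U_0$ and $\sigma_n\in(0,1]$ with

$$H_n:=\|T_{\sigma_n}y_{u_n}\|>n\,\sigma_n^{-1}\|S_{\sigma_n}y_{u_n}\|. \tag{15}$$

By (10), this forces $\sigma_n\le\|A_0\|/n\to0$. Such a sequence readily bounds $\Omega_\rho$ from below. For $E$ more is needed, because the method might happen to favor the fixed solution $f^\dagger$. We exclude this by applying the method repeatedly at decreasing noise levels.

**Lemma 4.5.** *Let (15) hold and put $\epsilon_n:=\sigma_n^p\|u_n\|/H_n$. Let $\psi\ge0$ satisfy $\psi(t\epsilon)\le t^\mu\psi(\epsilon)$ for $0<t\le1$. If*

$$\epsilon_n=o(\sigma_n)\qquad\text{and}\qquad\psi(\epsilon_n)=o(\sigma_n^p),$$

*then neither $E$ nor any $\Omega_\rho$ with $\rho>0$ is $\mathcal O(\delta^\mu+\psi(\epsilon))$.*

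*Proof.* Since $\Omega_\rho$ increases with $\rho$, we may fix $\rho$ so small that $3(2\rho)^\mu<1$. In particular $\rho<1/2$. Set

$$\delta_n:=(1+m^2)\sigma_n^{p+1}/n+3C\epsilon_n\sigma_n^p/\rho.$$

Then $\delta_n=o(\sigma_n^{p+1})$, and therefore $\delta_n^\mu+\psi(\epsilon_n)=o(\sigma_n^p)$.

For fixed $n\ge2m$ and $j\ge0$, let $Z_j$ be the set of all $(u,h)\in\mathcal U_0\times\mathscr D(L)$ with

$$\|Lh\|\le\rho,\qquad\|h\|\le\sigma_n^p,\qquad\|u\|\le(2\rho)^j\epsilon_n,\qquad\|A_0h+y_u\|\le\tfrac12(2\rho)^j\delta_n.$$

Let $\omega_j:=\sup_{Z_j}\|h\|$. By (3), (5) and the choice of $\delta_n$, we have $\|F(u,h)\|\le(2\rho)^j\delta_n$ on $Z_j$.

*The modulus.* Write $P,T,S$ for the operators at $\sigma_n$, and $y=y_{u_n}$. From (9), (10) and (15),

$$\|(I-P)Ty\|\le m\sigma_n^{-1}\|Sy\|\le mH_n/n\le H_n/2,$$

$$\|y-A_0PTy\|\le\|Sy\|+m\sigma_n\|(I-P)Ty\|\le(1+m^2)\sigma_nH_n/n.$$

Thus $\rho\sigma_n^pH_n^{-1}(u_n,-PTy)\in Z_0$, and

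$$\Omega_\rho(\delta_n,\epsilon_n)\ge\omega_0\ge\rho\sigma_n^p/2. \tag{16}$$

This proves the assertion on $\Omega_\rho$.

*The minimizers.* Suppose that $E=\mathcal O(\delta^\mu+\psi(\epsilon))$. Then, uniformly in $j$,

$$E_j:=E\big((2\rho)^j\delta_n,(2\rho)^j\epsilon_n\big)\le(2\rho)^{j\mu}\,o(\sigma_n^p).$$

In particular, for large $n$ we have $E_j\le\sigma_n^p$ for all $j$.

Take $(u,h)\in Z_j$ and put $(\delta,\epsilon)=(2\rho)^j(\delta_n,\epsilon_n)$. The measurements $k_\epsilon=k_0+u$ and $g_\delta=g_0+F(u,h)$ satisfy (4). Let $(k_0+u',f^\dagger+h')$ be a corresponding minimizer, so that $\|h'\|\le E_j$. Comparison with $J(k_0+u,f^\dagger+h)=\|L(f^\dagger+h)\|^2$ gives

$$\frac{\|F(u',h')-F(u,h)\|^2}{\delta^2}+\frac{\|u'-u\|^2}{\epsilon^2}+\|Lh'\|^2\le\rho^2+2\langle Lf^\dagger,L(h-h')\rangle. \tag{17}$$

It also gives $\|L(h-h')\|\le2\|Lf^\dagger\|+1$. As $\|h-h'\|\le2\sigma_n^p$, the inner product in (17) is at most

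$$2\sigma_n^p\|L^2P_\tau f^\dagger\|+(2\|Lf^\dagger\|+1)\,\|(I-P_\tau)Lf^\dagger\|$$

for every $\tau>0$. Choosing first $\tau$ small and then $n$ large makes the right-hand side of (17) at most $4\rho^2$, uniformly in $j$ and $(u,h)$.

It follows that $\|Lh'\|\le2\rho$ and $\|u'-u\|\le2\rho\epsilon$. Moreover,

$$\|B(u,h)\|+\|B(u',h')\|\le3C\epsilon\sigma_n^p\le\rho\delta,$$

so that $\|A_0(h-h')+y_{u-u'}\|\le3\rho\delta$. These bounds show that $\frac13(u-u',h-h')\in Z_{j+1}$. Consequently,

$$\omega_j\le E_j+3\omega_{j+1}.$$

On $Z_j$ we have $\|A_0h\|\le c(2\rho)^j$. By (A2) and the interpolation inequality $\|h\|\le\|L^{-1/p}h\|^\mu\|Lh\|^{1-\mu}$, this gives $\omega_j\le c(2\rho)^{j\mu}$. Hence $3^j\omega_j\to0$, and

$$\omega_0\le\sum_{j\ge0}3^jE_j=o(\sigma_n^p).$$

This contradicts (16). □

**Theorem 4.6** (Rates and converse)**.** *Let Assumption A hold, and let $0\le\lambda\le1$ and $p+\lambda\ge1$. For any $\rho>0$ the following are equivalent:*

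*(i) condition $(\mathrm M_\lambda)$ holds;*

*(ii) $E(\delta,\epsilon)=\mathcal O\big(\delta^{p/(p+1)}+\epsilon^{p/(p+\lambda)}\big)$;*

*(iii) $\Omega_\rho(\delta,\epsilon)=\mathcal O\big(\delta^{p/(p+1)}+\epsilon^{p/(p+\lambda)}\big)$.*

*Proof.* Assume (i) and let $(u,h)$ be as in (8). We apply (14) with

$$d=\delta+C\epsilon\|h\|,\qquad\sigma=\delta^{1/(p+1)}+2c_0C\epsilon^{1/(p+\lambda)}.$$

For small noise levels, $2c_0C\epsilon\le\sigma\le1$, because $p+\lambda\ge1$. The term $c_0C\epsilon\|h\|/\sigma$ can therefore be absorbed on the left, and

$$\|h\|\le2c_0\big(\delta/\sigma+\rho\sigma^p+\sigma^{-\lambda}\epsilon\big)\le c\big(\delta^\mu+\epsilon^{p/(p+\lambda)}\big).$$

This proves (iii) for every $\rho$, and Proposition 4.1 gives (ii).

If (i) fails, we can choose $u_n,\sigma_n$ satisfying both (15) and $H_n>n\sigma_n^{-\lambda}\|u_n\|$. Then $\epsilon_n\le\sigma_n^{p+\lambda}/n$. Lemma 4.5 with $\psi(\epsilon)=\epsilon^{p/(p+\lambda)}$ excludes (ii) and (iii). □

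**Remark 4.7.** The functional (7) does not depend on $\lambda$. Condition $(\mathrm M_1)$ always holds and returns (2).

For the general integral operators of Example 1, with $X=\mathcal U$ and $f^\dagger\ne0$, no $\lambda<1$ is possible. Indeed, every $y\in\mathcal H$ equals $y_u$ for some $u$ with $\|u\|=\|y\|/\|f^\dagger\|$. Left singular vectors with singular values $\tau\to0$ violate $(\mathrm M_\lambda)$ at $\sigma=\tau/\log(1/\tau)$.

For convolution, with $L$ a Fourier multiplier, Fourier expansion gives $K(\sigma,y_u)\le c\sigma^{\min\{p,1\}}\|u\|$. Thus $\lambda=\max\{0,1-p\}$ is admissible, which returns the exponent $\min\{p,1\}$ known from [5].

### 4.2 Convergence with a fixed operator error

We now require that

$$\|u\|\le c\|y_u\|\qquad\text{for all }u\in\mathcal U_0. \tag{18}$$

For finite dimensional $\mathcal U_0$, this only says that $u\mapsto B(u,f^\dagger)$ is injective. If (M) and (18) hold, Lemma 4.3 provides $\theta\in[0,1)$ with

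$$\sigma^\theta\|u\|\le cK(\sigma,y_u)\qquad\text{for all }u\in\mathcal U_0,\ 0<\sigma\le1. \tag{19}$$

**Theorem 4.8** (Exact-operator rate)**.** *Let Assumption A, $(\mathrm M)$ and (18) hold. Let $\theta\in[0,1)$ satisfy (19), and let $p>\theta$, which is automatic if $p\ge1$. Then there is $\epsilon_0>0$ such that, for $\delta,\epsilon\le\epsilon_0$, every minimizer of (7) satisfies*

$$\|f-f^\dagger\|\le c\,\delta^{p/(p+1)},\qquad\|k-k_0\|\le c\,\delta^{1-\theta/(p+1)}. \tag{20}$$

*Moreover, $\Omega_\rho(\delta,\epsilon)=\mathcal O(\delta^\mu)$ for every $\rho>0$.*

*Proof.* Let $\|Lh\|\le\rho$ and $\|A_0h+y_u\|\le d$ with $0<d\le1$, and put $\sigma=d^{1/(p+1)}$. Lemma 4.4 gives $\|h\|\le cd^\mu$. Hence $K(\sigma,y_u)\le d+\sigma\|h\|\le cd$. With (19) we obtain

$$\|h\|\le cd^\mu,\qquad\|u\|\le cd^{1-\theta/(p+1)}. \tag{21}$$

The two exponents add up to $q:=1+(p-\theta)/(p+1)>1$.

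For $(u,h)$ as in (8), we may take $d=\delta+C\|u\|\|h\|$, which is at most $\delta+C\rho\epsilon$. Then (21) yields $d\le\delta+cd^q$. For small $\delta$ and $\epsilon$ we have $cd^{q-1}\le1/2$, and so $d\le2\delta$. The assertions follow from (21) and Proposition 4.1. □

**Theorem 4.9** (Converse and gap)**.** *Let Assumption A and (18) hold, and let $p>1$. The following are equivalent:*

*(i) condition $(\mathrm M)$ holds;*

*(ii) $E(\delta,\epsilon)=\mathcal O(\delta^\mu)$;*

*(iii) $E(\delta,\epsilon)=\mathcal O(\delta^\mu+\epsilon\chi(\epsilon))$ for some $\chi\ge0$ with $\chi(\epsilon)\to0$ as $\epsilon\to0$.*

*The same holds with any $\Omega_\rho$, $\rho>0$, in place of $E$.*

*Proof.* By Theorem 4.8, it remains to derive (i) from (iii). We may assume that $\chi$ is nondecreasing. If (M) fails, choose $u_n,\sigma_n$ as in (15). By (18) and (11),

$$\sigma_n\|u_n\|\le c\sigma_nK(1,y_{u_n})\le cK(\sigma_n,y_{u_n})\le2c\sigma_nH_n.$$

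Thus $\epsilon_n=\mathcal O(\sigma_n^p)$. This gives $\epsilon_n=o(\sigma_n)$ and $\epsilon_n\chi(\epsilon_n)=o(\sigma_n^p)$. Lemma 4.5 with $\psi(\epsilon)=\epsilon\chi(\epsilon)$ contradicts (iii). □

At the smoothness considered in [2], the link condition can be avoided by penalizing the source element.

**Corollary 4.10.** *Instead of Assumption A, suppose that $f^\dagger=A_0^*w^\dagger$ for some $w^\dagger\in\mathcal H$ and that $\dim\mathcal U_0<\infty$. Let $(\mathrm M)$ and (18) hold, and let $(k,w)\in X\times\mathcal H$ minimize*

$$\delta^{-2}\|A_kA_k^*w-g_\delta\|^2+\epsilon^{-2}\|k-k_\epsilon\|^2+\|w\|^2.$$

*Then $\|A_k^*w-f^\dagger\|=\mathcal O(\sqrt\delta)$.*

*Proof.* Put $u=k-k_0$ and

$$h=A_k^*w-f^\dagger=A_0^*(w-w^\dagger)+A_u^*w.$$

As in Proposition 4.1, a minimizer exists and satisfies $\|w\|\le c$, $\|u\|\le c\epsilon$ and $\|F(u,h)\|\le c\delta$. Hence $d:=c\delta+C\|u\|\|h\|$ is small, and $\|Q_\sigma h\|\le c(\sigma+\|u\|)$. For $\sigma=\sqrt d$, (13) and (19) give

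$$\|h\|\le c(\sigma+\|u\|),\qquad\|u\|\le c\sigma^{-\theta}(d+\sigma\|h\|)\le c\sigma^{1-\theta}(\sigma+\|u\|).$$

Absorbing the last term yields (21) with $p=1$. The proof ends as that of Theorem 4.8. □

The nonconvex minimization of (7) can be replaced by a scheme of iteratively regularized Gauss–Newton type [1]. Let $\delta\le\epsilon$, put $\tau_n=2^{-n}\epsilon$, and let $n_*$ be the largest $n$ with $\tau_n\ge\delta$. Start from $(k^0,f^0)=(k_\epsilon,0)$. For $0\le n\le n_*$, let $(k^{n+1},f^{n+1})\in X\times\mathscr D(L)$ minimize the strongly convex quadratic functional

$$\tau_n^{-2}\|B(k^n,f)+B(k-k^n,f^n)-g_\delta\|^2+\epsilon^{-2}\|k-k_\epsilon\|^2+\|Lf\|^2. \tag{22}$$

**Theorem 4.11** (Computation)**.** *Under the hypotheses of Theorem 4.8, and for $\delta\le\epsilon$ with $\epsilon$ sufficiently small, the last iterate satisfies (20). It is reached in at most $1+\log_2(\epsilon/\delta)$ steps.*

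*Proof.* Write $(k^n,f^n)=(k_0+u_n,f^\dagger+h_n)$ and $d_n=\|A_0h_n+y_{u_n}\|$. At $(k_0+u,f^\dagger+h)$, the residual in (22) equals

$$g_0-g_\delta+A_0h+y_u+B(u_n,h)+B(u,h_n)-B(u_n,h_n).$$

Put $c_1=1+C\|f^\dagger\|$, $c_2=((1+c_1)^2+1+\|Lf^\dagger\|^2)^{1/2}$ and $c_3=4c_2+8Cc_2^2$. We show by induction that

$$\|B(u_n,h_n)\|\le c_1\tau_n,\qquad d_{n+1}\le c_3\tau_n\qquad(0\le n\le n_*). \tag{23}$$

The first inequality holds for $n=0$. Whenever it holds, (22) is at most $c_2^2$ at $(k_0,f^\dagger)$. Therefore $\|Lh_{n+1}\|\le2c_2$ and $\|u_{n+1}\|\le2c_2\epsilon$, bounds which the starting pair also satisfies. Furthermore,

$$d_{n+1}\le2c_2\tau_n+C\big(\|u_n\|\|h_{n+1}\|+\|u_{n+1}\|\|h_n\|\big). \tag{24}$$

In particular $d_{n+1}\le c_3\epsilon$, which settles $n=0$.

For $n\ge1$, let $d=\max\{d_{n+1},2c_3\tau_n\}$, so that $d_n\le d\le c_3\epsilon$. We apply (21) with this $d$ to both iterates. For small $\epsilon$, the last term of (24) is then at most $cd^q\le d/4$. Thus $d_{n+1}\le c_3\tau_n/2+d/4$, which implies $d_{n+1}\le c_3\tau_n$.

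In either case, (21) gives $\|B(u_{n+1},h_{n+1})\|\le c\tau_n^q\le\tau_{n+1}$ for small $\epsilon$. This closes the induction. Since $\tau_{n_*}<2\delta$, (20) follows from (21) and (23). □

### 4.3 Necessity of the restrictions

If $A_0$ has dense range, Theorem 4.8 has no counterpart for fixed $\gamma$. By Lemma 4.3, the next result applies whenever, in addition, (M) and (18) hold and $\mathcal U_0\ne\{0\}$. The value $\gamma=\infty$ stands for Tikhonov regularization with $k=k_\epsilon$.

**Proposition 4.12.** *Let $A_0$ have dense range, and let $y_u\notin\mathscr R(A_0)$ for a unit vector $u\in\mathcal U_0$. Fix $\gamma\in(0,\infty]$ and any rule $\alpha=\alpha(\epsilon)>0$. Let $(k^\pm,f^\pm)$ minimize (6), with $\mathcal R$ as in Section 3, for the data $(k_0\pm\epsilon u,g_0)$. Then*

$$\max_\pm\|f^\pm-f^\dagger\|/\epsilon\to\infty\qquad\text{as }\epsilon\to0.$$

*Proof.* Suppose that both $h^\pm=(f^\pm-f^\dagger)/\epsilon$ stay bounded along a sequence $\epsilon\to0$. Put $r^\pm=(B(k^\pm,f^\pm)-g_0)/\epsilon$ and $C_f=B(\cdot,f)|_{\mathcal U_0}$. Optimality in $k$ means $(k^\pm-k_0)/\epsilon=\pm u-\gamma^{-1}C_{f^\pm}^*r^\pm$. Therefore

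$$\big(I+\gamma^{-1}C_{f^\pm}C_{f^\pm}^*\big)r^\pm=A_0h^\pm\pm C_{f^\pm}u.$$

So $r^\pm$ is bounded and $k^\pm\to k_0$. Weak limits along a subsequence satisfy

$$\big(I+\gamma^{-1}C_{f^\dagger}C_{f^\dagger}^*\big)\bar r^\pm=A_0\bar h^\pm\pm y_u.$$

Optimality in $f$ gives

$$\langle r^\pm,A_{k^\pm}\phi\rangle=-(\alpha/\epsilon)\langle f^\pm,L^2\phi\rangle\qquad\text{for }\phi\in\mathscr D(L^2).$$

Since $f^\dagger\ne0$, the choice $\phi=L^{-2}f^\dagger$ shows that $\alpha/\epsilon$ is bounded. Subtracting the two equations and passing to the limit yields $A_0^*(\bar r^+-\bar r^-)=0$. Hence $\bar r^+=\bar r^-$, and so $2y_u=A_0(\bar h^--\bar h^+)$, a contradiction. □

In the next two examples, $\mathcal V=\mathcal H=\ell_2$ with basis $(e_j)_{j\ge0}$, $De_j=2^{-j}e_j$ and $L=D^{-p}$. We take $\mathcal U=\mathbb R^2$, $k_0=(1,0)$ and $\mathcal U_0=\{0\}\times\mathbb R$.

**Example 3** (The restrictions on $p$). Let $0<p<\theta<1$, let $B((a,t),f)=aDf+tf$, and let $f^\dagger=\sum_j2^{-j\theta}e_j$. Then

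$$K(\sigma,f^\dagger)^2=\sum_j\frac{\sigma^24^{-j\theta}}{4^{-j}+\sigma^2}\asymp\sigma^{2\theta},$$

so (M), (18) and (19) hold. However, $h=-\epsilon(D+\epsilon)^{-1}f^\dagger$ satisfies $F((0,\epsilon),h)=0$. As $\epsilon\to0$, we have $\|Lh\|\to0$ and $\|h\|\asymp K(\epsilon,f^\dagger)\asymp\epsilon^\theta$. Hence $\Omega_\rho(\delta,\epsilon)\ge c\epsilon^\theta$ for all $\delta$ and all small $\epsilon$.

Thus, for each $p<1$, conditions (M) and (18) alone do not remove the operator error. If $p+\lambda<1$, we may choose $\theta<p/(p+\lambda)$. So the restriction $p+\lambda\ge1$ in Theorem 4.6 cannot be dropped either.

**Example 4** (One unknown parameter can be as harmful as a whole kernel). Let $f^\dagger=e_0$ and

$$B((a,t),f)=aDf+t\langle f,e_0\rangle y,\qquad y=\sum_{n\ge1}2^{-n^2}e_{n^3}.$$

At $\sigma=2^{-n^3-n}$ we have

$$\|T_\sigma y\|\ge\tfrac12\,2^{n^3-n^2},\qquad\sigma^{-1}\|S_\sigma y\|\le3\cdot2^{n^3-n^2-n}.$$

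Therefore $(\mathrm M_\lambda)$ fails for every $\lambda<1$. Sparsity of the characterizing function does not by itself improve the exponent in (2).

## 5 A worked example

We return to Example 2 with $\mathcal V=\mathcal H=L_2(\mathbb T)$. Let $\Lambda$ be the Fourier multiplier with symbol $\langle n\rangle=(1+n^2)^{1/2}$, and put

$$G=\Lambda^{-b},\qquad L=\Lambda^s,\qquad b>0,\quad s>\tfrac12,\quad s+b\ge1.$$

Let $\mathcal U$ be the space of step functions on the grid $x_j=j/N$, where $N\ge2$ is a power of two. The true gain $k_0\in\mathcal U$ is positive and its mean is known, so $\mathcal U_0$ is spanned by finitely many Haar wavelets. We assume that $f^\dagger\in H^s(\mathbb T)$ and that $v:=Gf^\dagger$ vanishes at no grid point.

Assumption A holds with $p=s/b$, so $\mu=s/(s+b)$. Every $A_k$ with $k>0$ has dense range.

**Proposition 5.1.** *In this setting the following hold.*

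*(i) If $b<1/2$, then $E=\mathcal O(\delta^\mu+\epsilon)$, and $\epsilon$ cannot be replaced by $o(\epsilon)$.*

*(ii) If $b=1/2$, then $E=\mathcal O(\delta^\mu+\epsilon^\nu)$ for every $\nu<1$, but not for $\nu=1$.*

*(iii) If $b>1/2$, then for all small $\delta$ and $\epsilon$ the minimizers of (7) satisfy*

$$\|f-f^\dagger\|\le c\,\delta^{s/(s+b)},\qquad\|k-k_0\|\le c\,\delta^{(s+b-1/2)/(s+b)}.$$

*Proof.* Put $w=u/k_0$, so that $y_u=k_0wv$. Multiplication by $k_0$ is an isomorphism. Therefore $K(\sigma,y_u)\asymp\|wv\|_\sigma$, where

$$\|z\|_\sigma^2:=\sum_{n\in\mathbb Z}\min\{1,\sigma^2\langle n\rangle^{2b}\}\,|\hat z_n|^2.$$

Let $a_j$ be the jump of $wv$ at $x_j$. If all $a_j$ vanish, then $w$ is constant, and hence $u=0$ because $u$ has mean zero. Thus $|a|\asymp\|u\|$, and (18) holds.

Since $v\in H^1(\mathbb T)$, integration by parts gives $wv=z+z'$, where $\|z'\|_{H^1}\le c\|u\|$, $\hat z_0=0$, and

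$$\hat z_n=\frac{1}{2\pi in}\sum_ja_je^{-2\pi inx_j}\qquad(n\ne0).$$

Over any $N$ consecutive values of $n$, the squared moduli of the last sum add up to $N|a|^2$. On each block $lN<n\le(l+1)N$, the remaining weights vary by a bounded factor. Hence

$$\|z\|_\sigma^2\asymp\|u\|^2\sum_{n\ge1}\frac{\min\{1,\sigma^2n^{2b}\}}{n^2}\asymp\varphi(\sigma)^2\|u\|^2,$$

where

$$\varphi(\sigma)=\begin{cases}\sigma,&b<1/2,\\ \sigma\sqrt{\log(e/\sigma)},&b=1/2,\\ \sigma^{1/(2b)},&b>1/2.\end{cases}$$

Moreover, $\|z'\|_\sigma\le c\sigma^{\min\{1,1/b\}}\|u\|$. This is $o(\varphi(\sigma))\|u\|$ if $b\ge1/2$, and $\mathcal O(\varphi(\sigma))\|u\|$ otherwise. Together with $K(\sigma,y_u)\ge\sigma K(1,y_u)$, we obtain

$$K(\sigma,y_u)\asymp\varphi(\sigma)\|u\|\qquad(0<\sigma\le1).$$

By Lemma 4.3, (M) holds exactly when $b>1/2$. In that case (19) holds with $\theta=1/(2b)<p$, and Theorem 4.8 gives (iii).

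If $b\le1/2$, then $p>1$. The bound $\|T_\sigma y_u\|\le K(\sigma,y_u)/\sigma$ gives $(\mathrm M_0)$ for $b<1/2$, and it gives $(\mathrm M_\lambda)$ for every $\lambda>0$ when $b=1/2$. Theorems 4.6 and 4.9 yield (i) and the positive part of (ii).

Finally, suppose that $(\mathrm M_0)$ holds for $b=1/2$. Then

$$K(\sigma,y_u)\le(M+1)\|S_\sigma y_u\|+M\sigma\|u\|.$$

For small $\sigma$ the last term can be absorbed on the left, which gives the inequality in (M). For the remaining $\sigma$, that inequality follows from (10). So (M) would hold, which is false. Theorem 4.6 completes the proof. □

For $b>1/2$, a miscalibrated detector leaves jumps that no blurred $L_2$ signal can have. The data then remove a small calibration error at no cost in the rate, and Theorem 4.11 attains that rate by solving linear equations. With $\gamma$ held fixed in the same problem, Proposition 4.12 shows that the error is not even $\mathcal O(\epsilon)$ for exact data.
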